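# Lossless coresets for smooth divergences by unbiased recombination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Kokot and Luedtke on coresets for second order Hadamard differentiable divergences. The coreset is built by splitting the sample in half, compressing each half, and merging the results with an unbiased form of Carathéodory's elimination. One variance computation bounds the error, and no Nyström approximation is needed. The running time falls from $O(n^2m+m^3\log(n/m))$ to $O(nm^2)$. We also reprove their theorem that $\omega(\log^d n)$ points suffice for the Sinkhorn divergence, without differentiating the divergence. Matching polynomial moments is enough, and gives an explicit bound for every dataset.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a distribution $\mathbb P$ on a compact set $\mathcal X\subset\mathbb R^d$, and let $\mathbb P_n$ be their empirical distribution. A coreset is a probability measure $P_m$ carried by a small number of the observations. Given a divergence $D(Q)=D(Q,\mathbb P)$, we call the coreset lossless if
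$$D(P_m)=D(\mathbb P_n)+o_p(n^{-1}).$$
Kokot and Luedtke (2025) construct lossless coresets when $D$ is twice differentiable with respect to a maximum mean discrepancy (MMD) and the spectral tail of the kernel beyond rank $m$ is $o(1/n)$. Their principal application is the Sinkhorn divergence, for which $m=\omega(\log^d n)$ suffices.

Their general proof has two stages. The first compresses in MMD. It combines the random projection Nyström bound of Tropp et al. (2017) with the quadrature method of Hayakawa et al. (2022, 2023), which runs recombination under an extra inequality constraint. The second stage passes from MMD to $D$. It uses a Donsker theorem, a second order delta method, and a comparison of the second derivative with the kernel. Subsequent work on positive kernel quadrature includes bounds from random convex hulls (Hayakawa, 2026) and optimal rates using a constant multiple of $m$ nodes (Neumayer et al., 2026).

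The Sinkhorn application is much longer. It applies an implicit function theorem to the Schrödinger system in a Gaussian reproducing kernel Hilbert space, expands the divergence to second order, and bounds the spectra of Gram matrices. Derivatives of this divergence have since been studied further (Agarwal and Luedtke, 2026; Saidi et al., 2026), as have algorithms for Sinkhorn coresets (Yin et al., 2026). We know of no other proof of either compression theorem.

This paper simplifies both proofs.

1. For general divergences, we keep Kokot and Luedtke's reduction to MMD, but replace the first stage by an induction and the second by a direct compactness argument. The only result quoted is the Eckart–Young theorem.
2. For the Sinkhorn divergence, we replace the differentiability and spectral analysis by one power series. The only result quoted is the dual formula for entropic transport.

Both theorems are obtained in full, by the same algorithm and with a smaller running time. The origins of the individual techniques are given where they are used.

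## 2 The General Case

### 2.1 Notation and definitions

Let $k$ be a continuous positive semidefinite kernel on $\mathcal X$. Its reproducing kernel Hilbert space $\mathcal F$ is separable. Write $k_x=k(\cdot,x)$, and for a finite signed measure $\mu$ put
$$K\mu=\int k_x\,d\mu(x),\qquad \|\mu\|=\|K\mu\|_{\mathcal F}.$$
Then $\langle f,K\mu\rangle=\int f\,d\mu$ for $f\in\mathcal F$, and $\|\mu-\nu\|$ is the MMD between $\mu$ and $\nu$. This is the $\ell^\infty(\mathcal F_1)$ norm of Kokot and Luedtke, and $K$ identifies the completion of the signed measures in this norm with $\mathcal F$.

A divergence is a map $D$ from the set $\mathcal P(\mathcal X)$ of probability measures to $[0,\infty)$ with $D(\mathbb P)=0$. Call a family of signed measures $(h_t)_{0<|t|\le1}$ an *admissible path with direction* $h\in\mathcal F$ if $\mathbb P+th_t\in\mathcal P(\mathcal X)$ and $Kh_t\to h$ as $t\to0$. The divergence is *second order Hadamard differentiable* at $\mathbb P$ if there are a continuous linear functional $\dot D$ and a continuous quadratic form $\ddot D$ on $\mathcal F$ such that, along every admissible path,
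$$D(\mathbb P+th_t)=t\,\dot D(Kh_t)+t^2\ddot D(h)+o(t^2).\tag{1}$$

For $m\ge1$, the spectral tail is
$$T(m)=\sup_{x_1,\dots,x_n\in\mathcal X}\ \sum_{l>m}\sigma_l^n,$$
where $\sigma_1^n\ge\sigma_2^n\ge\cdots$ are the eigenvalues of $[k(x_i,x_j)/n]_{i,j\le n}$.

We use the theorem of Eckart and Young (1936) in the following form, which is its statement for the vectors $\sqrt{w_i}\,k_{x_i}$. Let $\nu=\sum_{i\le N}w_i\delta_{x_i}$ be a probability measure. Let $u_l$ be orthonormal eigenvectors of $[\sqrt{w_iw_j}\,k(x_i,x_j)]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Define the *principal subspace* $V_\nu$ as the span of the functions $\sum_i\sqrt{w_i}\,u_{li}k_{x_i}$ for $l\le\min(m,N)$. Then
$$\int\operatorname{dist}(k_x,V_\nu)^2\,d\nu=\min_{\dim V\le m}\int\operatorname{dist}(k_x,V)^2\,d\nu=\sum_{l>m}\lambda_l.\tag{2}$$

Running times follow the usual conventions, which also underlie the bounds of Kokot and Luedtke. An arithmetic operation, a kernel evaluation or a random draw costs $O(1)$, and diagonalizing a symmetric $N\times N$ matrix costs $O(N^3)$.

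### 2.2 Main results

Our basic operation removes atoms from a measure. It preserves a few prescribed integrals exactly, and every other integral in expectation.

**Lemma 1 (Unbiased recombination).** *Let $\nu$ be a probability measure with $N$ atoms. Let $V$ be the span of at most $m$ functions whose values at these atoms are given. In $O(N^3)$ time one can draw a probability measure $\hat\nu=\operatorname{Recombine}(\nu,V)$, carried by at most $m+1$ of the atoms, such that*
$$\mathbb E\hat\nu=\nu\qquad\text{and}\qquad\int f\,d\hat\nu=\int f\,d\nu\quad\text{for all }f\in V.$$

The proof is in Appendix A. It is Carathéodory's elimination, as in recombination (Litterer and Lyons, 2012), with each step randomized as in the cube method of Deville and Tillé (2004). We only apply it to measures with at most $2m+2$ atoms, whose principal subspaces are cheap to compute directly.

> **Algorithm 1.** $\operatorname{Compress}(x_1,\dots,x_n)$
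>
> 1. If $n\le m+1$, return the empirical distribution of the list.
> 2. Split the list into two parts, of lengths $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$.
> 3. Compress the parts independently, obtaining $\hat\mu_1$ and $\hat\mu_2$.
> 4. Set $\nu=(n_1\hat\mu_1+n_2\hat\mu_2)/n$ and return $\operatorname{Recombine}(\nu,V_\nu)$.

**Lemma 2 (MMD compression).** *For any dataset, Algorithm 1 runs in $O(nm^2)$ time. It returns a probability measure $P_m$ on at most $m+1$ of the observations, with*
$$\mathbb E\|P_m-\mathbb P_n\|^2\le3\,T(m).$$

The proof is in Appendix B. The errors of different merges are uncorrelated, and each enters the total multiplied by the fraction of the sample that its merge represents. Their variances therefore sum geometrically over the levels of the recursion.

The recursion is a merge-reduce scheme (Chazelle and Matoušek, 1996), and Shetty et al. (2022) exploit the same cancellation for equally weighted thinning. Matching leading eigenfunctions and bounding the error by the residual comes from Hayakawa et al. (2022). Here unbiasedness does the work of their inequality constraint. It also lets each merge choose its own subspace, so the full Gram matrix is never approximated. By comparison, Li et al. (2024) obtain a low-rank approximation of that matrix in $O(nm^2)$ time by randomly pivoted Cholesky.

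**Lemma 3 (From MMD to the divergence).** *Let the divergence $D$ be second order Hadamard differentiable at $\mathbb P$. If $P_m$ is a probability measure carried by the observations and $\|P_m-\mathbb P_n\|=o_p(n^{-1/2})$, then $D(P_m)=D(\mathbb P_n)+o_p(n^{-1})$.*

This reduction is due to Kokot and Luedtke. Appendix C proves it by the subsequence argument that lies behind the delta method (van der Vaart, 1998, Chapter 20). The proof uses no limit distribution and no property of $\ddot D$ other than (1).

**Theorem 4 (Main result).** *Let the divergence $D$ be second order Hadamard differentiable at $\mathbb P$, and let $m=m(n)$ satisfy $T(m)=o(1/n)$. Then Algorithm 1 constructs, in $O(nm^2)$ time, a coreset $P_m$ with at most $m+1$ atoms such that*
$$D(P_m)=D(\mathbb P_n)+o_p(n^{-1}).$$

*Proof.* Lemma 2 and Markov's inequality give $\|P_m-\mathbb P_n\|=o_p(n^{-1/2})$. Now apply Lemma 3. ∎

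There is nothing to compress unless $m<n$, so the running time is within the original bound $O(n^2m+m^3\log(n/m))$. The kernel need not be characteristic, and its eigenfunctions need not be uniformly bounded.

### 2.3 The number of atoms

Kokot and Luedtke describe $P_m$ as having $m$ atoms. Their proof applies recombination to an approximation of rank $m$, which leaves $m+1$ atoms, as ours does. For a budget of exactly $m$ atoms, the hypothesis should read $T(m-1)=o(1/n)$. The following example shows that no construction can avoid this shift.

Let $\mathbb P$ be the fair-coin measure on the Cantor set, and let $w_1,w_2,\dots$ be the nonconstant Walsh functions in Paley order. Take
$$k(x,y)=\sum_{j\ge1}2^{-j^2}w_j(x)w_j(y),\qquad D(Q)=\|Q-\mathbb P\|^2.$$
By (2), $T(m)\le\sum_{j>m}2^{-j^2}\le2^{-m^2-2m}$. Hence $T(m)=o(1/n)$ if $m$ is the least positive integer with $n\le2^{m^2+m}$.

Now let $m=2^r-1$ and $n=2^{m^2+m}$. A probability measure $Q$ with $m$ atoms misses one of the $m+1$ cells of level $r$. Parseval's identity then gives $\sum_{j\le m}(\int w_j\,dQ)^2\ge1/(m+1)$. Thus $nD(Q)\ge2^m/(m+1)\to\infty$, whereas $\mathbb E[nD(\mathbb P_n)]\le1$.

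## 3 Application: Sinkhorn Coresets

### 3.1 Overview

Fix $\varepsilon>0$. The entropic transport cost and the Sinkhorn divergence are
$$\operatorname{OT}_\varepsilon(\mu,\nu)=\min_{\pi}\int|x-y|^2\,d\pi+\varepsilon\operatorname{KL}(\pi\,\|\,\mu\otimes\nu),$$
$$S(\mu,\nu)=\operatorname{OT}_\varepsilon(\mu,\nu)-\tfrac12\operatorname{OT}_\varepsilon(\mu,\mu)-\tfrac12\operatorname{OT}_\varepsilon(\nu,\nu),$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. Choose $R>0$ such that $\mathcal X\subseteq B=\{x:|x|\le R\}$, and put
$$q=\tanh(R^2/\varepsilon)\in(0,1).$$

**Theorem 5 (Sinkhorn compression).** *Let $m\ge3^d$. From any $n$ points of $B$ one can construct, in $O(nm^2)$ time, a coreset $P_m$ with at most $m$ atoms such that*
$$\sup_{\nu\in\mathcal P(B)}|S(\nu,P_m)-S(\nu,\mathbb P_n)|\le\frac{8\varepsilon}{1-q}\,q^{\lfloor m^{1/d}\rfloor}.\tag{3}$$
*In particular, if $m=\omega(\log^dn)$, then $S(\mathbb P,P_m)=S(\mathbb P,\mathbb P_n)+o(1/n)$ for every realization of the sample.*

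This contains the Sinkhorn theorem of Kokot and Luedtke, which has error $o_p(1/n)$ and running time $O(n^2m+m^3)$. Section 3.2 shows that entropic potentials are uniformly close to polynomials. Section 3.3 deduces that matching moments nearly preserves $S$.

### 3.2 Entropic potentials

For $\mu,\nu\in\mathcal P(B)$, the standard dual formula (see Feydy et al., 2019) states that $\operatorname{OT}_\varepsilon(\mu,\nu)$ is the supremum over $\phi,\psi\in C(B)$ of
$$\int\phi\,d\mu+\int\psi\,d\nu-\varepsilon\iint\Big(e^{(\phi(x)+\psi(y)-|x-y|^2)/\varepsilon}-1\Big)\,d\mu(x)\,d\nu(y).$$
Maximizing pointwise in $\phi$ gives
$$\operatorname{OT}_\varepsilon(\mu,\nu)=\sup_{\psi\in C(B)}\Big\{\int\psi^\nu d\mu+\int\psi\,d\nu\Big\},\qquad\psi^\nu(x)=-\varepsilon\log\int e^{(\psi(y)-|x-y|^2)/\varepsilon}d\nu(y).\tag{4}$$
The function $\psi^\nu$ does not depend on $\mu$. Expanding the square shows that
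$$\psi^\nu(x)=\text{const}+|x|^2-\varepsilon\Lambda_\rho(x),\qquad\Lambda_\rho(x)=\log\int e^{2\langle x,y\rangle/\varepsilon}\,d\rho(y),\tag{5}$$
where $\rho\in\mathcal P(B)$ is proportional to $e^{(\psi(y)-|y|^2)/\varepsilon}d\nu(y)$.

The Taylor series of $\Lambda_\rho$ need not converge on $B$, so we change variables before expanding. Geometric approximation of analytic functions by polynomials goes back to Bernstein. Expanding a logarithm after mapping a disc into a zero-free strip is a device used by Barvinok (2016) for partition functions.

**Lemma 6 (Polynomial expansion).** *For every $\rho\in\mathcal P(B)$ there are real polynomials $p_j$ of degree at most $j$ such that, on $B$,*
$$\Lambda_\rho=\sum_{j\ge1}q^jp_j\qquad\text{and}\qquad|p_j|\le2.$$

*Proof.* The function $\ell(z)=\log\frac{1+z}{1-z}$ is holomorphic on the open unit disc. It satisfies $|\operatorname{Im}\ell|<\pi/2$, $\ell(0)=0$ and $\ell(q)=2R^2/\varepsilon$. For $x\in B$, set
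$$L_x(z)=\log\int\exp\big(\ell(z)\langle x,y\rangle/R^2\big)\,d\rho(y).$$
Since $|\langle x,y\rangle|\le R^2$, the integrand has positive real part, and so does the integral. With the principal logarithm, $L_x$ is therefore holomorphic on the disc and $|\operatorname{Im}L_x|<\pi/2$. As $L_x(0)=0$, we may write $L_x(z)=\sum_{j\ge1}p_j(x)z^j$.

For real $t\in(-1,1)$ we have
$$L_x(t)=\Lambda_\rho\Big(\frac{\ell(t)}{\ell(q)}\,x\Big).$$
Taking $t=q$ gives the expansion. The function $\Lambda_\rho$ is smooth on $\mathbb R^d$. Differentiating $j$ times at $t=0$ by the chain rule shows that $p_j$ is a real polynomial in $x$ of degree at most $j$.

Finally, $\operatorname{Im}L_x(re^{i\theta})=\sum_jp_j(x)r^j\sin j\theta$ for $0<r<1$. Hence
$$|p_j(x)|\,r^j=\frac1\pi\left|\int_0^{2\pi}\operatorname{Im}L_x(re^{i\theta})\sin j\theta\,d\theta\right|\le\frac12\int_0^{2\pi}|\sin j\theta|\,d\theta=2.$$
Let $r\uparrow1$. ∎

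### 3.3 Sinkhorn divergence

We compare two transport costs by integrating potentials against the difference of their marginals, as Genevay et al. (2019) and Mena and Niles-Weed (2019) do to bound sampling error. Compression by polynomial moments is classical (see Piazzon et al., 2017), and Wang et al. (2023) use moment matching within the online Sinkhorn algorithm.

*Proof of Theorem 5.* Put $s=\lfloor m^{1/d}\rfloor-1\ge2$. There are at most $(s+1)^d-1\le m-1$ nonconstant monomials of degree at most $s$. Run Algorithm 1 with $m-1$ in place of $m$, and with the span of these monomials in place of every $V_\nu$. The monomials can be evaluated at a point in $O(m)$ time, so the operation count in Appendix B is unchanged. Every merge preserves their integrals. Thus the output $P_m$ has at most $m$ atoms and the same moments as $\mathbb P_n$ up to degree $s$.

In (5), the constant, the term $|x|^2$ and the first $s$ terms of the series for $\Lambda_\rho$ all integrate to zero against $P_m-\mathbb P_n$. By Lemma 6, for every $\psi\in C(B)$ and $\nu\in\mathcal P(B)$,
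$$\left|\int\psi^\nu\,d(P_m-\mathbb P_n)\right|\le4\varepsilon\sum_{j>s}q^j=\frac{4\varepsilon q^{s+1}}{1-q}=:\Delta.$$
It follows from (4) that
$$|\operatorname{OT}_\varepsilon(P_m,\nu)-\operatorname{OT}_\varepsilon(\mathbb P_n,\nu)|\le\Delta\qquad\text{for all }\nu\in\mathcal P(B).$$
Apply this with $\nu=P_m$ and with $\nu=\mathbb P_n$. Since $\operatorname{OT}_\varepsilon$ is symmetric,
$$|\operatorname{OT}_\varepsilon(P_m,P_m)-\operatorname{OT}_\varepsilon(\mathbb P_n,\mathbb P_n)|\le2\Delta.$$
Therefore $|S(\nu,P_m)-S(\nu,\mathbb P_n)|\le2\Delta$, which is (3). If $m^{1/d}/\log n\to\infty$, this bound decays faster than every power of $1/n$. ∎

## 4 Discussion

The Sinkhorn coreset depends only on the data and on $m$, apart from the coin flips in Lemma 1. One coreset therefore satisfies (3) for all $\varepsilon$ at once. The bound also shows that $m\ge(c\log n)^d$ is enough for any fixed $c>1/\log(1/q)$. This constant grows exponentially in $R^2/\varepsilon$, and we do not claim that the dependence is optimal.

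Kokot and Luedtke also give formulas for the derivatives of the entropic potentials and analyze an estimated Sinkhorn kernel. Those are separate results, which we neither use nor reprove.

One step that we bypass appears to need repair. A lemma in their Appendix C asserts that multiplication by any continuous function is bounded in the MMD norm of a characteristic kernel. For a Gaussian kernel on $[-1,1]$, however, $\mu_t=(\delta_t+\delta_{-t}-2\delta_0)/t$ tends to zero in norm as $t\downarrow0$, while $|x|\mu_t=\delta_t+\delta_{-t}$ does not. Theorem 5 shows that their Sinkhorn compression theorem holds regardless.

## References

- M. Agarwal and A. Luedtke. Sinkhorn treatment effects: a causal optimal transport measure. arXiv:2605.08485, 2026.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms* 21, 1996.
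- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.
- C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.
- J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- A. Genevay, L. Chizat, F. Bach, M. Cuturi and G. Peyré. Sample complexity of Sinkhorn divergences. *AISTATS*, 2019.
- S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.
- S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
- S. Hayakawa, H. Oberhauser and T. Lyons. Sampling-based Nyström approximation and kernel quadrature. *ICML*, 2023.
- A. Kokot and A. Luedtke. Coreset selection for the Sinkhorn divergence and generic smooth divergences. arXiv:2504.20194, 2025.
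- L. Li, R. Dwivedi and L. Mackey. Debiased distribution compression. *ICML*, 2024.
- C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability* 22, 2012.
- G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.
- S. Neumayer, M. Schäfer and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
- F. Piazzon, A. Sommariva and M. Vianello. Caratheodory–Tchakaloff subsampling. *Dolomites Research Notes on Approximation* 10, 2017.
- T. L. Saidi, F. Gunsilius and G. Mena. Second-order Sinkhorn geometry and $\sqrt n$-inference. arXiv:2610.36488, 2026.
- A. Shetty, R. Dwivedi and L. Mackey. Distribution compression in near-linear time. *ICLR*, 2022.
- J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*, 2017.
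- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- F. Wang, C. Poon and T. Shardlow. Compressed online Sinkhorn. arXiv:2310.05019, 2023.
- H. Yin, C. Liu and X. Wang. EMS coreset: an efficient expectation-maximization algorithm for Sinkhorn coreset. arXiv:2608.16101, 2026.

## Appendix A. Recombination

*Proof of Lemma 1.* If $N\le m+1$, return $\nu$. Otherwise let $W$ be the space of signed measures on the current atoms that annihilate $V$ and the constants.

A nonzero $v\in W$ has weights of both signs, so $\{t:\nu+tv\ge0\}=[-a,b]$ with $0<a,b<\infty$. Replace $\nu$ by $\nu+bv$ with probability $a/(a+b)$, and by $\nu-av$ otherwise. This step has mean zero, preserves the total mass and the integrals of functions in $V$, and removes at least one atom. Repeat until $W=\{0\}$. Since $W$ is defined by at most $m+1$ linear equations, at most $m+1$ atoms then remain.

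An initial basis of $W$ costs $O(N^3)$. Each removed atom adds the condition that one coordinate vanish, so one step of Gaussian elimination updates the basis in $O(N^2)$ time. ∎

## Appendix B. Compression in maximum mean discrepancy

*Proof of Lemma 2.* Fix the dataset and put $r(x)=\operatorname{dist}(k_x,V_{\mathbb P_n})^2$. By (2), $\int r\,d\mathbb P_n\le T(m)$. We show by induction on the length of a list that its empirical distribution $\mu$ and its compression $\hat\mu$ satisfy
$$\mathbb E\hat\mu=\mu,\qquad\mathbb E\|\hat\mu-\mu\|^2\le3\int r\,d\mu.\tag{6}$$

For lists of length at most $m+1$ we have $\hat\mu=\mu$. For a longer list, write $\mu=a_1\mu_1+a_2\mu_2$ and $\nu=a_1\hat\mu_1+a_2\hat\mu_2$, where the proportions $a_1,a_2$ of the two parts are at most $2/3$. Lemma 1 and the induction hypothesis give $\mathbb E\hat\mu=\mathbb E\nu=\mu$.

Let $\mathbb E'$ denote expectation given $\hat\mu_1$ and $\hat\mu_2$, and let $\Pi$ be the orthogonal projection onto $V_\nu^\perp$. By Lemma 1, $K(\hat\mu-\nu)$ is orthogonal to $V_\nu$, so it equals $\Pi K\hat\mu-\mathbb E'\Pi K\hat\mu$. Therefore
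$$\mathbb E'\|\hat\mu-\nu\|^2\le\mathbb E'\|\Pi K\hat\mu\|_{\mathcal F}^2\le\mathbb E'\int\|\Pi k_x\|_{\mathcal F}^2\,d\hat\mu=\int\|\Pi k_x\|_{\mathcal F}^2\,d\nu\le\int r\,d\nu.$$
These steps use, in order, the bound of a variance by a second moment, Jensen's inequality, unbiasedness, and the minimality of $V_\nu$ in (2).

Now decompose
$$\hat\mu-\mu=(\hat\mu-\nu)+a_1(\hat\mu_1-\mu_1)+a_2(\hat\mu_2-\mu_2).$$
The last two terms are independent and centered, and the first is centered given them. All cross terms thus have expectation zero. Since $3a_i^2\le2a_i$,
$$\mathbb E\|\hat\mu-\mu\|^2\le\int r\,d\mu+3a_1^2\int r\,d\mu_1+3a_2^2\int r\,d\mu_2\le3\int r\,d\mu.$$
This proves (6), and taking $\mu=\mathbb P_n$ gives the error bound.

For the running time, suppose that $n>m+1$. Every terminal list has at least $(m+1)/2$ points, so there are fewer than $2n/(m+1)$ merges. Each involves at most $2m+2$ atoms and costs $O(m^3)$, including the computation of the functions spanning $V_\nu$ at those atoms. The total is $O(nm^2)$. ∎

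## Appendix C. Compression for smooth divergences

We first restate (1) for sequences and remove its linear term.

**Lemma 7 (Sequential expansion).** *Let the divergence $D$ satisfy (1). Let $Q_j$ be finitely supported probability measures on $\operatorname{supp}\mathbb P$, and let $t_j\in(0,1]$ decrease strictly to zero. If $K(Q_j-\mathbb P)/t_j\to h$ in $\mathcal F$, then $D(Q_j)/t_j^2\to\ddot D(h)$.*

*Proof.* Let $H$ be the closure in $\mathcal F$ of the subspace
$$\Big\{K(g\mathbb P):g\text{ bounded and measurable},\ \int g\,d\mathbb P=0\Big\}.$$
Take $g=\mathbf 1_A/\mathbb P(A)-1$, with $A$ a shrinking ball around $x\in\operatorname{supp}\mathbb P$. Continuity of $x\mapsto k_x$ shows that $K(\delta_x-\mathbb P)\in H$. Hence $H$ contains every $K(Q_j-\mathbb P)$, and also $h$.

Every $u\in H$ is the direction of an admissible path $h_t=g_t\mathbb P$. To obtain one, start at $g=0$ and move along a sequence approximating $u$ so slowly, as $|t|\downarrow0$, that $|t|\,\|g_t\|_\infty\le1$. On this path, (1) gives $0\le t\dot D(u)+o(|t|)$ for both signs of $t$. Thus $\dot D$ vanishes on $H$.

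Take such a path with direction $h$, and redefine $h_{t_j}=(Q_j-\mathbb P)/t_j$. It is still admissible with direction $h$. At $t=t_j$ the linear term in (1) is zero, which gives the claim. ∎

*Proof of Lemma 3.* Put $Z_n=\sqrt n\,K(\mathbb P_n-\mathbb P)$, and let $(e_i)$ be an orthonormal basis of $\mathcal F$. The numbers
$$v_i=\mathbb E\langle Z_n,e_i\rangle^2=\operatorname{Var}e_i(X_1)$$
do not depend on $n$, and $\sum_iv_i\le\int k(x,x)\,d\mathbb P<\infty$. Choose positive $c_i$ with $\sum_ic_iv_i\le1$, and with $c_i\to\infty$ if $\mathcal F$ is infinite dimensional. For $\eta>0$, the ellipsoid
$$C=\Big\{h\in\mathcal F:\sum_ic_i\langle h,e_i\rangle^2\le1/\eta\Big\}$$
is compact, and Markov's inequality gives $\Pr(Z_n\notin C)\le\eta$.

By hypothesis, there are $\gamma_n\to0$ such that $\sqrt n\,\|P_m-\mathbb P_n\|\le\gamma_n$ with probability tending to one. Let $E_n$ be the event that this inequality holds, that $Z_n\in C$, and that the sample lies in $\operatorname{supp}\mathbb P$. Then $\liminf_n\Pr(E_n)\ge1-\eta$.

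We claim that $n|D(P_m)-D(\mathbb P_n)|\to0$ uniformly on $E_n$. If not, choose outcomes in $E_n$, along a subsequence, for which this quantity stays above a positive constant. By compactness, the corresponding values of $Z_n$ converge to some $h$ along a further subsequence. Since $\gamma_n\to0$, the values of $\sqrt n\,K(P_m-\mathbb P)$ converge to the same $h$. Lemma 7 with $t=n^{-1/2}$ now shows that $nD(\mathbb P_n)$ and $nD(P_m)$ both tend to $\ddot D(h)$, a contradiction. As $\eta$ was arbitrary, the lemma follows. ∎
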